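# The exponent 3/4 in dimension-independent approximation by polytope units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable-basis approximation is studied for the basis of characteristic functions of convex polytopes in $[0,1]^d$. This basis corresponds to two-hidden-layer Heaviside networks with $n$ conjunction units in the last hidden layer and a first hidden layer of unrestricted size. Linear combinations of $n$ basis functions are shown to approximate the unit ball in variation with respect to the basis within $O((d/n)^{3/4}\log^{1/8}n)$ in $\mathcal L_2$. Even with arbitrary output weights, the exponent cannot exceed $\frac34+\frac1{4d}$. For convex combinations of Lipschitz ridge functions of $d\ge5$ variables, $\frac34$ is the exact exponent of uniform approximation, and reaching it requires output weights whose absolute values sum to at least $n^{1/4-o(1)}$.

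## 1 Introduction

The number $n$ of units in the last hidden layer is a basic measure of the size of a network with a linear output. By a theorem of Maurey (see Pisier [18]), Jones [8] and Barron [2], averages of arbitrarily many bounded units can be approximated in $\mathcal L_2$ within $O(n^{-1/2})$ by $n$ of them. The exponent $\frac12$ does not depend on the number $d$ of variables.

For perceptrons, the improvements of this exponent vanish as $d$ grows. Makovoz [16] obtained the exponent $\frac12+\frac1{2d}$ for Heaviside units. For bounded output weights, Barron [1] and Makovoz [16] excluded exponents above $\frac12+\frac1d$, and Siegel and Xu [20] proved that $\frac12+\frac1{2d}$ is exact.

Kůrková and Sanguineti [10] showed that the limit $\frac12+\frac1d$ applies to convex combinations from any basis that has polynomial covering numbers and enough orthogonal elements in its symmetric convex hull. They concluded with two questions. Can the limit be passed by networks with more hidden layers, whose bases are much larger? Do linear combinations obey the same limit as convex ones?

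The classical larger basis consists of conjunctions of perceptrons, that is, of characteristic functions of convex polytopes (see Lippmann [12]). For $d\ge2$, its $\mathcal L_2$-entropy is of the order of $\varepsilon^{-(d-1)}$ (Dudley [4], Bronshtein [3]). Hence Makovoz's theorem improves $O(n^{-1/2})$ only by a power of $\log n$. The bounds of Li and Siegel [11], in terms of the entropy of the convex hull, give no improvement for large $d$. Recent work on deeper networks [9, 13, 14, 17] measures cost by the size of the whole network or by norms of its weights.

In this paper, we show that for the polytope basis the dimension-independent exponent is $\frac34$. Linear combinations of $n$ polytopes approximate every signed average of characteristic functions of convex sets in $\mathcal L_2([0,1]^d)$ within $c\,(d/n)^{3/4}\log^{1/8}n$, where $c$ is an absolute constant. The limit $\frac12+\frac1d$ is thus passed for every $d\ge5$, which answers the first question. As in [10], only units of the last hidden layer are counted.

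We prove two lower bounds that allow arbitrary weights. In $\mathcal L_1$, and hence in $\mathcal L_2$, the exponent is at most $\frac34+\frac1{4d}$. In the supremum norm, on the convex hull of Lipschitz ridge functions, it is exactly $\frac34$ for every $d\ge5$. We also show that for $d\ge5$, bounding the absolute sum of the output weights by $n^\kappa$, $0<\kappa\le\frac14$, gives the exact $\mathcal L_2$-exponent $\frac{2+\kappa}3$. So for this basis, linear and convex combinations have different exponents.

The upper bound starts from Maurey's random sample. The smooth part of the sampling error turns out to be a difference of two convex functions of moderate oscillation, and it is corrected by their level sets. The lower bounds use counting by pseudo-dimension, as in Maiorov and Ratsaby [15], nearly orthogonal ridge functions, as in [20], and Dudley's covering of a convex surface [4]. Arbitrary weights are handled by two geometric lemmas. The first says that $n$ polytopes are mostly flat at scales below $n^{-1/2}$. The second bounds the curvature of a combination $g$ of $n$ polytopes by a multiple of $n\|g\|_\infty$.

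## 2 Approximation by two-hidden-layer networks and by polytopes

Let $\Omega=[0,1]^d$, with center $x_0$. By $\|\cdot\|_p$ we denote the norm of $\mathcal L_p(\Omega)$, and by $\|\cdot\|_\infty$ the supremum norm. The *deviation* of a set $Y$ from a set $M$ is
$$\delta_p(Y,M)=\sup_{f\in Y}\inf_{g\in M}\|f-g\|_p.$$
For a set $G$ of functions, $\mathrm{span}_nG$ is the set of sums $\sum_{i=1}^nw_ig_i$ with $w_i\in\mathbb R$ and $g_i\in G$. Its subset with $\sum|w_i|\le K$ is denoted by $\mathrm{span}_n^KG$. The *unit ball in $G$-variation*, $B_1(G)$, is the $\mathcal L_2$-closure of $\mathrm{conv}(G\cup-G)$.

Let $H_d$ be the set of characteristic functions of closed half-spaces, restricted to $\Omega$. A *polytope* is an intersection of $\Omega$ with finitely many closed half-spaces, and $\Pi_d$ is the set of characteristic functions $1_C$ of polytopes. If $\vartheta$ is the Heaviside function, the elements of $\Pi_d$ are computed by second-layer units of the form
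$$\vartheta\Big(\sum_{j=1}^k\vartheta(v_j\cdot x+b_j)-k\Big).$$
The ball $B_1(\Pi_d)$ contains the characteristic functions of all convex subsets of $\Omega$, and hence all quasiconcave functions with values in $[0,1]$. A related variation was used by Harman [6] in numerical integration.

We also consider two smaller classes. Let $R_d$ be the uniformly closed convex hull of the ridge functions $F(e\cdot x)$, where $|e|=1$ and $F:\mathbb R\to[-1,1]$ is 1-Lipschitz. *Barron's class* $\Gamma_d$ consists of the functions $\int\cos(\xi\cdot x+t)\,d\mu(\xi,t)$ with $\int(1+|\xi|)\,d|\mu|\le1$.

For a ridge function as above and $x\in\Omega$,
$$F(e\cdot x)=F(e\cdot x_0)+\sqrt d\;\mathbb E\,[a1_C(x)].\tag{2.1}$$
Here $b$ is uniform on $[-\sqrt d/2,\sqrt d/2]$, $a=\mathrm{sgn}(b)F'(e\cdot x_0+b)$, and $C$ is the half-space bounded by $\{e\cdot(x-x_0)=b\}$ that does not contain $x_0$. Therefore
$$\Gamma_d\subseteq R_d\subseteq(1+\sqrt d)B_1(H_d)\subseteq(1+\sqrt d)B_1(\Pi_d).\tag{2.2}$$
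Fixing some coordinates turns a polytope into a polytope and leaves output weights unchanged. So, by Fubini's theorem, the lower bounds below pass from one dimension to all higher ones.

We use Maurey–Jones–Barron's theorem in the following form [18, 2].

**Theorem 2.1** *Let $G$ be a subset of a Hilbert space with $\|g\|\le b$ for all $g\in G$, and let $f\in\mathrm{cl\,conv}\,G$. Then the distance of $f$ from the set of averages $\frac1n\sum_{i=1}^ng_i$, $g_i\in G$, is at most $b/\sqrt n$.*

Recall that the *pseudo-dimension* of a class of functions is the largest $m$ for which there are points $x_j$ and numbers $t_j$, $j\le m$, such that every subset of $\{1,\dots,m\}$ has the form $\{j:g(x_j)>t_j\}$ with $g$ in the class. The next estimate is due to Haussler [7].

**Theorem 2.2** *A class of measurable functions on a probability space, with values in $[-A,A]$ and pseudo-dimension $p$, can be covered by $e(p+1)(2e/\eta)^p$ balls of $\mathcal L_1$-radius $2A\eta$, for every $0<\eta<1$.*

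We also need two probabilistic inequalities. Let $|X-\mathbb EX|\le b$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$ the mean of $n$ independent copies of $X$ differs from $\mathbb EX$ by at most
$$\sqrt{2\Lambda\,\mathbb EX^2/n}+2b\Lambda/(3n).\tag{2.3}$$
By Hoeffding's inequality, a uniformly random $\sigma\in\{-1,1\}^J$ satisfies, for any fixed sign vector $\sigma'$,
$$\mathbb P\,(\sigma\text{ and }\sigma'\text{ differ in at most }J/4\text{ places})\le e^{-J/8}.\tag{2.4}$$

The letter $c$ denotes positive constants that may change from line to line, and $\asymp$ denotes equality up to such factors. In Section 3, $c$ is absolute unless it carries parameters as subscripts. In Sections 4 and 5 it may depend on $d$, $\kappa$ and $\varepsilon$.

## 3 Correction of a random sample by convex functions

A convex function is approximated at the rate $1/n$ by its level sets, in any dimension.

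**Lemma 3.1** *Let $V$ be smooth and convex on $\Omega$, with $\max V-\min V\le\omega$, $\omega>0$. Then there are polytopes $C_1,\dots,C_n$ such that*
$$\Big\|V-\max V+\frac\omega n\sum_{k=1}^n1_{C_k}\Big\|_\infty\le\frac{2\omega}n.$$

**Proof.** Take a maximum $\tilde V$ of finitely many tangent affine functions with $V-\omega/n\le\tilde V\le V$, and set $C_k=\{x\in\Omega:\tilde V(x)\le\max V-k\omega/n\}$. The number $t=(\max V-\tilde V(x))n/\omega$ lies in $[0,n+1]$, and $\sum_k1_{C_k}(x)=\min(n,\lfloor t\rfloor)$ differs from it by at most 1. □

Let $C\subseteq\mathbb R^d$ be nonempty, closed and convex, let $0<h\le1$, and let $Z$ be a standard Gaussian vector. Set
$$u_1=\mathrm{dist}(\cdot,C),\qquad u_2=(u_1-h)_+,\qquad U_k(x)=\mathbb E\,u_k(x+hZ),$$
$$g_C=1-\frac{U_1-U_2}h,\qquad P_C=U_1+U_2.$$
The function $g_C$ is a smoothing of $1_C$, and $P_C$ controls its second derivatives.

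**Lemma 3.2** *(i) $0\le g_C\le1$ and $\|1_C-g_C\|_2^2\le4dh$.*

*(ii) $P_C$ is convex and 2-Lipschitz, and $|\partial_v^2g_C|\le\min(h^{-2},\,h^{-1}\partial_v^2P_C)$ for all unit vectors $v$.*

*(iii) As functions of $(x,v)$, $\partial_v^2g_C(x)$ and $\partial_v^2P_C(x)$ have Lipschitz constants at most $ch^{-3}$ and $ch^{-2}$, respectively.*

**Proof.** (i) We have $g_C(x)=\mathbb E\,k(x+hZ)$, where $k=(1-u_1/h)_+$. The functions $k$ and $1_C$ differ only on $(C+[-h,h]^d)\setminus C$. Adding a coordinate segment of length $2h$ to a convex set increases its volume in $\Omega$ by at most $2h$. So $\|k-1_C\|_1\le2dh$.

The function $k$ is quasiconcave, so its variation on any line is at most 2. Shifting one coordinate at a time gives $\|k(\cdot+z)-k\|_1\le2\sum|z_l|$, and thus $\|g_C-k\|_1\le2dh$. Since $|1_C-g_C|\le1$, (i) follows.

(ii), (iii) Both $u_k$ are convex and 1-Lipschitz, and so are both $U_k$. For unit vectors $v,z$, Gaussian integration by parts gives
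$$\partial_v\partial_zU_k(x)=h^{-1}\mathbb E\,[\partial_zu_k(x+hZ)\,(v\cdot Z)],$$
$$\partial_v^2\partial_zU_k(x)=h^{-2}\mathbb E\,[\partial_zu_k(x+hZ)\,((v\cdot Z)^2-1)].$$
Hence $0\le\partial_v^2U_k\le1/h$ and $|\partial_z\partial_v^2U_k|\le2/h^2$, which implies both claims. □

In the next lemma, $(a,C)$ is a random pair with $|a|\le1$ and $C$ nonempty, closed and convex. The pairs $(a_i,C_i)$, $i\le n$, are independent copies of it. Set $\Lambda=c_1d\log(2dn)$, where $c_1$ is a sufficiently large absolute constant.

**Lemma 3.3** *Let $\Lambda/n\le h\le1$ and $\lambda=\sqrt{\Lambda/(nh^3)}$. With probability at least $\frac34$, the function*
$$r=\mathbb E\,[ag_C]-\frac1n\sum_{i=1}^na_ig_{C_i}$$
*lies within uniform distance $K/n$ of $\mathrm{span}^K_{2n+1}\Pi_d$, where $K=c(d\lambda+1)$.*

**Proof.** Let $P=\mathbb EP_C$. Fix $x\in\Omega$ and a unit vector $v$, and set $X=a\,\partial_v^2g_C(x)$. By Lemma 3.2(ii), $|X|\le h^{-2}$ and $\mathbb EX^2\le h^{-3}\partial_v^2P(x)$. Since $nh\ge\Lambda$, we have $\Lambda/(nh^2)\le\lambda$. So by (2.3), with probability at least $1-2e^{-\Lambda}$,
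$$|\partial_v^2r(x)|\le\lambda\sqrt{2\partial_v^2P(x)}+\tfrac43\lambda\le\lambda\,(\partial_v^2P(x)+2).$$

We have $n^{-1/2}\le\lambda\le n$. By Lemma 3.2(iii), the first and last expressions are $cn^3$-Lipschitz in $(x,v)$. Take a net of pairs $(x,v)$ whose mesh is a small multiple of $n^{-4}$. It needs at most $(c\sqrt d\,n^4)^{2d}\le e^\Lambda/8$ points. Thus, with probability at least $\frac34$,
$$|\partial_v^2r(x)|\le\lambda\,(\partial_v^2P(x)+3)\qquad\text{for all }x\in\Omega,\ |v|=1.$$

On this event, both $W=\lambda(P+2|x-x_0|^2)$ and $W+r$ are convex on $\Omega$. The oscillation of $W$ is at most $3d\lambda$, and $|r|\le2$. Apply Lemma 3.1 to $W+r$ and to $W$, and subtract. The remaining constant $\max(W+r)-\max W$ has absolute value at most 2, and it is represented by the polytope $\Omega$. □

**Theorem 3.4** *For all $d\ge1$ and $n\ge2$:*

*(i) $\delta_2(B_1(\Pi_d),\mathrm{span}_n\Pi_d)\le c\,(d/n)^{3/4}(\log n)^{1/8}$;*

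*(ii) $\delta_\infty(R_d,\mathrm{span}_n\Pi_d)\le c_d\,n^{-3/4}(\log n)^{1/2}$;*

*(iii) $\delta_2(B_1(\Pi_d),\mathrm{span}^{n^\kappa}_n\Pi_d)\le c_{d,\kappa}\,n^{-(2+\kappa)/3}(\log n)^{1/6}$ for $0<\kappa\le\frac14$.*

**Proof.** It suffices to treat finite convex combinations and to use $O(n)$ units. For $f=\mathbb E[a1_C]$, write
$$f=\frac1n\sum_ia_i1_{C_i}+r+r',\qquad r'=\mathbb E\,[a(1_C-g_C)]-\frac1n\sum_ia_i(1_{C_i}-g_{C_i}).$$
By Lemma 3.2(i), $\mathbb E\|r'\|_2^2\le4dh/n$. Markov's inequality and Lemma 3.3 therefore give $g\in\mathrm{span}^{K+1}_{3n+1}\Pi_d$ with
$$\|f-g\|_2\le4\sqrt{dh/n}+K/n,\qquad K=c\big(d\sqrt{\Lambda/(nh^3)}+1\big).\tag{3.1}$$

(i) Let $c_2$ be a large absolute constant. If $n\le c_2d(\log n)^{3/2}$, the claim follows from Theorem 2.1. Otherwise $\Lambda\le cd\log n$, and $h=(d\Lambda)^{1/4}n^{-1/2}$ lies in $[\Lambda/n,1]$. Both terms of (3.1) are then at most $cd^{5/8}\Lambda^{1/8}n^{-3/4}$.

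(iii) For large $n$, take for $h$ a sufficiently large multiple of $(\log n)^{1/3}n^{-(1+2\kappa)/3}$. Then $K+1\le n^\kappa$. The claim follows from (3.1), since $n^{\kappa-1}\le n^{-(2+\kappa)/3}$ for $\kappa\le\frac14$.

(ii) Use (2.1) for a randomly chosen term of the convex combination, and take $h=n^{-1/2}$, with $n$ large. Now $C$ is a half-space, so
$$|1_C(x)-g_C(x)|\le c\exp(-\mathrm{dist}(x,\partial C)/h).$$
Its offset has a bounded density. Thus $\mathbb E(1_C(x)-g_C(x))^2\le ch$ at every $x$.

Take an $n^{-2}$-net of $\Omega$. By (2.3), with probability at least $\frac34$ every point $x$ of the net has two properties: $|r'(x)|\le c_d\sqrt{h\log n/n}$, and at most $c_d\log n$ of the hyperplanes $\partial C_i$ pass within $n^{-2}$ of $x$. The functions $g_C$ are $h^{-1}$-Lipschitz, and $\mathbb E[a1_C]$ is 1-Lipschitz on $\Omega$. Hence $\|r'\|_\infty\le c_dn^{-3/4}(\log n)^{1/2}$. Lemma 3.3 approximates $r$ with an error of the same order. □

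## 4 Flatness and curvature of polytopes

From now on $d\ge2$. By *cubes of side $h$*, where $1/h$ is an integer, we mean the cubes of the regular partition of $\Omega$.

**Lemma 4.1** *For every polytope $C$ there are sets $C_Q$, indexed by the cubes of side $h$, each an intersection of $2d$ half-spaces, such that:*

*(i) $\sum_Q\mathrm{vol}((C\triangle C_Q)\cap Q)\le ch^2$;*

*(ii) $1_{C_Q}$ is constant on $Q$ for all but at most $ch^{1-d}$ cubes.*

**Proof.** Group the inequalities defining $C$ by the position and sign of a coefficient of largest absolute value. Then $C$ is an intersection of $2d$ sets $\{\pm x_k\ge u(y)\}$. Here $y$ collects the other coordinates, and $u$ is convex and piecewise affine, with partial derivatives in $[-1,1]$. It suffices to replace each such set by one half-space in each cube.

For a cube $S\subseteq[0,1]^{d-1}$ of side $h$, let $\ell_S$ be the affine function with the same mean value and mean gradient on $S$ as $u$. Two applications of Poincaré's inequality for functions of bounded variation give
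$$\int_S|u-\ell_S|\le ch^2\,|D^2u|(\mathrm{int}\,S).$$
The matrix measure $D^2u$ is positive semidefinite, so its norm is bounded by its trace. The trace has total mass at most $2(d-1)$, since each $\partial_lu$ is monotone in $y_l$ and bounded by 1. This proves (i). The graph of $\ell_S$ meets at most $c$ cubes above $S$, which proves (ii). □

Let $\mathrm{Nor}\,C$ be the set of pairs $(x,\nu)$ such that $x\in C$, $|\nu|=1$, and $\nu\cdot(x'-x)\le0$ for all $x'\in C$. The following argument is Dudley's [4].

**Lemma 4.2** *For $0<L\le1$ and a polytope $C$, the set $\mathrm{Nor}\,C$ is a union of at most $cL^{1-d}$ sets of diameter at most $L$. If $(x,\nu)$ and $(x',\nu')$ lie in one of these sets, then $|\nu\cdot(x-x')|\le L^2$.*

**Proof.** Fix a sphere enclosing the 1-neighborhood of $\Omega$. Map a point $y$ of the sphere to $(x,(y-x)/|y-x|)$, where $x$ is the point of $C$ nearest to $y$. This map is onto $\mathrm{Nor}\,C$ and has Lipschitz constant at most $c$, which gives the covering. Moreover, $0\le\nu\cdot(x-x')\le(\nu-\nu')\cdot(x-x')\le L^2$. □

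Now let $g=\sum_{i=1}^nw_i1_{C_i}$, where the polytopes have nonempty interiors, and extend $g$ by zero outside $\Omega$. Let $\nu_i$ be the outer normal of $C_i$, and set
$$K(g)=\min\Big(\sum_i|w_i|,\ n\|g\|_\infty\Big).$$
Since facets of different polytopes may overlap, a bound on $g$ does not bound the weights. The next lemma shows that it does bound their total effect on area and curvature. The underlying idea, that the normal cycle of $g$ depends only on the function $g$, is known (see Fu [5]). We give a direct proof of the estimate that we need.

Call a smooth field $X(x,\nu)\in\mathbb R^d$, defined for $x\in\mathbb R^d$ and $|\nu|=1$, *admissible* if $X(x,\nu)\perp\nu$ and $X(x,-\nu)=-X(x,\nu)$. Let $\mathcal F$ be the set of triples $(x,\nu,\tau)$ with $x\in\Omega$ and $\nu,\tau$ orthonormal. Define $DX(x,\nu,\tau)$ as the inner product of $\tau$ with the derivative of $X(x,\cdot)$ at $\nu$ in the direction $\tau$.

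**Lemma 4.3** *(i) If $Y(x,\nu)$ is continuous and odd in $\nu$, then*
$$\Big|\sum_iw_i\int_{\partial C_i}Y(x,\nu_i)\Big|\le cK(g)\sup|Y|.$$
*(ii) There is a signed measure $\mu$ on $\mathcal F$, of total variation at most $cK(g)$, such that for all admissible $X$,*
$$\sum_iw_i\int_{\partial C_i}\mathrm{div}_xX(x,\nu_i)=\int_{\mathcal F}DX\,d\mu.$$

**Proof.** (i) Each $\partial C_i$ has area at most $2d$, which gives the bound by $\sum|w_i|$. At almost every point of $\bigcup\partial C_i$, all facets through the point lie in one hyperplane, with normals $\pm\nu$. Their contributions add up to $Y(x,\nu)$ times the jump of $g$ across this hyperplane. The jump is at most $2\|g\|_\infty$, which gives the other bound.

(ii) Apply the divergence theorem in each facet. The left-hand side becomes a sum of integrals over $(d-2)$-dimensional faces. We collect the terms that belong to one $(d-2)$-dimensional affine subspace $A$.

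Parametrize the unit circle orthogonal to $A$ as $u_\alpha$, let $u'_\alpha=u_{\alpha+\pi/2}$, and set
$$\beta(\alpha)=-u_\alpha\cdot X(x,u'_\alpha).$$
By admissibility, $\beta$ has period $\pi$, and $\beta'(\alpha)=DX(x,u'_\alpha,u_\alpha)$.

For almost every $x\in A$, every facet hyperplane through $x$ contains $A$. Near such a point, each $C_i$ is empty, the whole space, a half-space, or a wedge with edge $A$. Let $\iota_i(\alpha)=\lim_{t\downarrow0}1_{C_i}(x+tu_\alpha)$.

A wedge $\alpha_1\le\alpha\le\alpha_2$ has outer normals $u'_{\alpha_2}$ and $-u'_{\alpha_1}$. The outer conormals of these two facets are $-u_{\alpha_2}$ and $-u_{\alpha_1}$. So its contribution at $x$ is
$$\beta(\alpha_2)-\beta(\alpha_1)=\int_0^{2\pi}\iota_i\,\beta'\,d\alpha.$$
In the other three cases there is no contribution, and this integral vanishes by periodicity. Hence the total contribution at $x$ is
$$\int_0^\pi(\Theta(\alpha)-\Theta_0)\,\beta'(\alpha)\,d\alpha,\qquad\Theta(\alpha)=\sum_iw_i\big(\iota_i(\alpha)+\iota_i(\alpha+\pi)\big),$$
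for any constant $\Theta_0$. Take for $\Theta_0$ the least median of $\Theta$, which minimizes $\int_0^\pi|\Theta-\Theta_0|$. Integrating over $x\in A$ and summing over $A$ defines $\mu$.

Let $\omega_i(x)=\pi-(\alpha_2-\alpha_1)$ be the exterior angle if $C_i$ is a wedge at $x$, and let $\omega_i(x)=0$ otherwise. On $[0,\pi]$, the function $\iota_i(\alpha)+\iota_i(\alpha+\pi)$ is constant outside a set of measure $\omega_i$, where it is smaller by 1. Therefore
$$\int_0^\pi|\Theta-\Theta_0|\le\sum_i|w_i|\,\omega_i.$$
Also, $\Theta(\alpha)$ is a sum of two values of $g$, so $|\Theta|\le2\|g\|_\infty$. As $\Theta$ is constant outside a set of measure at most $\sum\omega_i$,
$$\int_0^\pi|\Theta-\Theta_0|\le4\|g\|_\infty\sum_i\omega_i.$$
Finally, $\sum_A\int_A\omega_i=2\pi V_{d-2}(C_i)$, where $V_{d-2}$ is the intrinsic volume. It is monotone under inclusion of convex bodies [19], so it is at most $V_{d-2}(\Omega)$. □

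## 5 Tightness of the exponent 3/4

The first lower bound holds for arbitrary output weights. Covering numbers of $\Pi_d$ are too large for a direct comparison of entropies. We therefore compare entropies on small cubes, where Lemma 4.1 applies.

**Theorem 5.1** *For $d\ge2$ and all sufficiently large $n$,*
$$\delta_1(R_d,\mathrm{span}_n\Pi_d)\ge c\,n^{-\frac34-\frac1{4d}}(\log n)^{-3},$$
$$\delta_1(\Gamma_d,\mathrm{span}_n\Pi_d)\ge c\,n^{-\frac34-\frac1{2d}}(\log n)^{-3}.$$

**Proof.** Let $\eta=c_0/\log n$, with a small constant $c_0$ to be chosen. Let $h$ be a sufficiently small multiple of $\sqrt{\eta/n}$, rounded so that $1/h$ is an integer. Let $M$ be an integer with $J:=M^d\asymp\sqrt n\log n$.

*The functions to be approximated.* Write $x=(y,x_d)$. For $a\in\{1,\dots,M\}^{d-1}$ and $l\in\{M+1,\dots,2M\}$, set
$$\phi_{a,l}(x)=\cos\big(2\pi l(x_d+a\cdot y/M)/h\big),\qquad f_\sigma=\sum_{a,l}\sigma_{a,l}\phi_{a,l},$$
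where $\sigma\in\{-1,1\}^J$. On every cube $Q$ of side $h$,
$$\frac1{\mathrm{vol}\,Q}\int_Q\Big(\sum t_{a,l}\phi_{a,l}\Big)^2\ge2^{-d}\sum t_{a,l}^2.\tag{5.1}$$
Indeed, averaging over $x_d$ gives $\frac12\sum_l|\sum_at_{a,l}e^{2\pi il\,a\cdot y/(Mh)}|^2$. The $l$-th term has period $Mh/l\in[h/2,h)$ in each coordinate of $y$, and we apply Parseval's identity on one period cell.

By Hoeffding's inequality on nets of polynomial size, at least half of all $\sigma$ have the following two properties:

- $\|f_\sigma\|_\infty\le A:=c\sqrt{J\log n}$;
- each of the $M^{d-1}$ ridge functions $\sum_l\sigma_{a,l}\phi_{a,l}$ has Lipschitz constant at most $c(M/h)\sqrt{M\log n}$.

For large $n$, these constants do not depend on $c_0$. Call such $\sigma$ *regular*. For regular $\sigma$,
$$f_\sigma\in cM^{d+1/2}h^{-1}\sqrt{\log n}\;R_d,\qquad f_\sigma\in cM^{d+1}h^{-1}\,\Gamma_d.\tag{5.2}$$

*Reduction to one cube.* Let $\sigma$ be regular, and suppose that $\|f_\sigma-g\|_1\le\eta A$ for some $g=\sum_{i\le n}w_i1_{C_i}$. Let $g_Q=\sum w_i1_{(C_i)_Q}$, with the sets from Lemma 4.1. By that lemma and Markov's inequality, each of the following holds for at least three quarters of the cubes:

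- the mean of $|f_\sigma-g|$ over $Q$ is at most $4\eta A$;
- $g=g_Q$ on $Q$ outside a set of relative measure $cnh^2\le\eta$;
- at most $k=\lceil cnh\rceil$ terms of $g_Q$ are nonconstant on $Q$.

Choose a cube with all three properties. The truncation of $g_Q$ to $[-A,A]$ is then within $6\eta A$ of $f_\sigma$ in the normalized $\mathcal L_1(Q)$-norm.

*Counting.* Consider the class of all linear combinations of a constant and $k$ characteristic functions of intersections of $2d$ half-spaces. On $m$ points, the $k$ sets have at most $(m+1)^{2d(d+1)k}$ joint traces. For fixed traces and thresholds, the weights produce at most $(m+1)^{k+1}$ sign patterns. So the pseudo-dimension is at most $ck\log k$, and truncation does not increase it.

Since $k\asymp\sqrt{n/\log n}$, Theorem 2.2 covers the truncated class on $Q$ by
$$\exp\big(ck\log k\,\log(1/\eta)\big)=e^{o(J)}$$
balls of radius $2\eta A$. Thus $f_\sigma$ is within $8\eta A$ of one of their centers.

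Suppose that two regular vectors $\sigma,\sigma'$ lead to the same cube and the same center. The mean of $(f_\sigma-f_{\sigma'})^2$ over this cube is at most $32\eta A^2$. For small $c_0$, (5.1) then shows that $\sigma$ and $\sigma'$ differ in at most $J/4$ places. By (2.4), the regular vectors that admit such a $g$ form a fraction at most $h^{-d}e^{o(J)}e^{-J/8}$ of all sign vectors. This tends to zero.

Hence some regular $f_\sigma$ is at $\mathcal L_1$-distance at least $\eta A$ from $\mathrm{span}_n\Pi_d$. Dividing by the factors in (5.2) gives the lower bounds
$$\frac{ch\,J^{-\frac12-\frac1{2d}}}{\log n}\qquad\text{and}\qquad\frac{ch\,J^{-\frac12-\frac1d}}{\sqrt{\log n}}.$$
It remains to substitute $h\asymp(n\log n)^{-1/2}$ and $J\asymp\sqrt n\log n$. □

The second lower bound has no loss depending on $d$. It applies when either the weights or the values of the approximant are controlled. In uniform approximation, the values are controlled automatically.

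**Theorem 5.2** *Let $d\ge5$, $0<\kappa\le\frac14$ and $0<\varepsilon<\frac1{10}$. For all sufficiently large $n$ there is $f\in R_d$ with $\|f\|_\infty\le n^{-(2+\kappa)/3}$ such that*
$$\|f-g\|_2\ge c\,n^{-(2+\kappa)/3-2\varepsilon}$$
*for every $g=\sum_{i\le n}w_i1_{C_i}\in\mathrm{span}_n\Pi_d$ with $\min(\sum|w_i|,\,n\|g\|_\infty)\le n^{\kappa+\varepsilon}$.*

**Proof.** We may assume that $d=5$ and discard polytopes with empty interior, reading $\|g\|_\infty$ as the essential supremum. Set
$$q=n^\varepsilon,\qquad\theta=n^{-(1-\kappa)/6},\qquad N=q^2n^{(1+2\kappa)/3},\qquad L\asymp\frac q{N\theta},$$
with $1/L$ an integer. For unit vectors $\nu,e$, let $s(\nu,e)=|e-(e\cdot\nu)\nu|$ be the sine of their angle. Choose a set $E$ of $m\asymp\theta^{-4}$ unit vectors with pairwise sines at least $\theta$. Then
$$mN\asymp q^2n,\qquad n^\kappa\sqrt m\asymp N/q^2,\qquad1/n\le1/N\le L\le\theta.\tag{5.3}$$
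For $t\ge\theta$ and any $\nu$, at most $c(t/\theta)^4$ vectors $e\in E$ satisfy $s(\nu,e)\le t$. Summing over dyadic values of $t$ gives
$$\sum_{e\in E:\ s(\nu,e)\ge\theta}s(\nu,e)^{-4}\le cm\log n.\tag{5.4}$$
This is where five variables are needed.

*Step 1: the functions to be approximated.* Fix an integer $p\ge20/\varepsilon$, so that $q^{-p}\le n^{-20}$, and a nonzero smooth $\psi$ with compact support in $(0,1)$. For $j=(e,b)$, where $e\in E$ and $b$ is an integer with $|b|\le3N$, write
$$\psi_j^{(k)}(x)=\psi^{(k)}(Ne\cdot x-b).$$
These functions are supported in the slab $S_j=\{0<Ne\cdot x-b<1\}$. For independent random signs $\sigma_j$, let
$$f_\sigma=\sum_j\sigma_j\psi_j^{(p+1)}.$$
Slabs of one direction are disjoint, so $f_\sigma\in BR_5$ with $B=cmN$. By Hoeffding's inequality on a net, $\|f_\sigma\|_\infty\le c\sqrt{m\log n}$ with probability at least $\frac12$.

Call $\sigma$ *approximable* if there is $g\in\mathrm{span}_n\Pi_5$ with
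$$\|f_\sigma-g\|_2^2\le c_0m,\qquad K(g)\le Bqn^\kappa,\tag{5.5}$$
where $c_0$ is a small constant. We shall show that this has probability tending to zero. The theorem then follows with $f=f_\sigma/B$, because $\sqrt m/B\asymp q^{-2}n^{-(2+\kappa)/3}$.

*Step 2: recovering the signs from $g$.* Fix a smooth $\chi_0\ge0$ that equals 1 on $\{|x|\le\frac14\}$ and vanishes outside $\{|x|\le\frac13\}$. For a cube $Q$ of side $L$ with center $x_Q$, let $\chi(x)=\chi_0((x-x_Q)/L)$. Let $I_Q$ be the set of those $j$ for which $S_j$ passes within $L/8$ of $x_Q$. Its cardinality satisfies $J_Q\asymp mNL\asymp q^2nL$. For $j=(e,b)\in I_Q$, set
$$\varphi_j=N^{-1}\partial_e(\chi\psi_j^{(p)})=\chi\psi_j^{(p+1)}+N^{-1}(\partial_e\chi)\psi_j^{(p)}.$$
Since $NL\to\infty$, both $\gamma_j:=\langle\psi_j^{(p+1)},\varphi_j\rangle$ and $\|\varphi_j\|_2^2$ are of the order of $L^4/N$.

Let $j'=(e',b')\ne j$. If $e'=e$, the inner products of $\varphi_j$ with $\psi_{j'}^{(p+1)}$ and with $\varphi_{j'}$ vanish. If $e'\ne e$, choose $v\perp e'$ with $e\cdot v=1$ and $|v|\le1/\theta$. Integrating by parts $p$ times along $v$ shows that both inner products are $O((NL\theta)^{-p})=O(n^{-20})$.

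So $\gamma_j^{-1}\langle f_\sigma,\varphi_j\rangle=\sigma_j+O(n^{-10})$, and the Gram matrix of $(\varphi_j)_{j\in I_Q}$ has norm at most $cL^4/N$. If (5.5) holds, at least three quarters of the cubes satisfy $\int_Q(f_\sigma-g)^2\le4c_0mL^5$. For these cubes, Bessel's inequality gives
$$\sum_{j\in I_Q}\big(\sigma_j-\gamma_j^{-1}\langle g,\varphi_j\rangle\big)^2\le cc_0J_Q+o(1).\tag{5.6}$$

*Step 3: nearly tangent slabs.* Call $j=(e,b)\in I_Q$ *exceptional* if a facet of some $C_i$ meets $Q\cap S_j$ and its normal $\nu$ satisfies $s(\nu,e)\le2\theta$.

Consider one of the sets of Lemma 4.2. Its points meet at most $c$ cubes. As $L\le\theta$, its normals are within sine $2\theta$ of at most $c$ vectors $e\in E$. For each such $e$, the value $e\cdot x$ varies over the set by at most $c(L^2+\theta L)\le cq/N$. So the set accounts for at most $cq$ exceptional pairs $(Q,j)$.

There are therefore at most $cnqL^{-4}$ exceptional pairs in all. For at least three quarters of the cubes,
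$$\text{the number of exceptional }j\in I_Q\text{ is at most }cnqL\le cJ_Q/q.\tag{5.7}$$

*Step 4: the remaining slabs.* By the divergence theorem,
$$\langle g,\varphi_j\rangle=\sum_iw_i\int_{\partial C_i}N^{-1}(e\cdot\nu_i)\,\chi\psi_j^{(p)}.\tag{5.8}$$
Fix a smooth $\rho$ that equals 0 on $[0,1]$ and 1 on $[2,\infty)$. Write $s=s(\nu,e)$ and $v=(e-(e\cdot\nu)\nu)/s^2$. Then $v\perp\nu$, $e\cdot v=1$ and $|v|=1/s$. Define the admissible field
$$X_j(x,\nu)=\rho(s/\theta)\,(e\cdot\nu)\,v\sum_{k=0}^{p-1}(-1)^kN^{-k-2}(\partial_v^k\chi)\,\psi_j^{(p-k-1)}.$$
Its divergence telescopes:
$$\mathrm{div}_xX_j=\rho(s/\theta)(e\cdot\nu)\Big(N^{-1}\chi\psi_j^{(p)}+(-1)^{p-1}N^{-p-1}(\partial_v^p\chi)\psi_j^{(0)}\Big).$$
The second term is odd in $\nu$ and is $O(n^{-20})$. If $j$ is not exceptional, then $\rho(s/\theta)=1$ wherever the integrand in (5.8) is nonzero. Since $K(g)\le n^3$ and $\gamma_j\ge cn^{-5}$, the two parts of Lemma 4.3 give, for such $j$,
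$$\gamma_j^{-1}\langle g,\varphi_j\rangle=y_j+O(n^{-10}),\qquad y_j:=\gamma_j^{-1}\int_{\mathcal F}DX_j\,d\mu.\tag{5.9}$$
We use the last formula to define $y_j$ for all $j\in I_Q$.

The field $X_j$ vanishes unless $x\in S_j\cap\mathrm{int}\,Q$ and $s\ge\theta$. Each of its terms is $O(N^{-2}s^{-1})$, and differentiation in $\nu$ costs a factor $O(1/s)$. So $|DX_j|\le cN^{-2}s^{-2}$. A point lies in at most one slab of each direction, so by (5.4), everywhere on $\mathcal F$,
$$\Big(\sum_{j\in I_Q}(\gamma_j^{-1}DX_j)^2\Big)^{1/2}\le\frac{c\sqrt{m\log n}}{NL^4}.\tag{5.10}$$
By Lemma 4.3 and (5.5), at least three quarters of the cubes satisfy
$$|\mu|\,\{(x,\nu,\tau):x\in\mathrm{int}\,Q\}\le t_0:=cBqn^\kappa L^5.\tag{5.11}$$

*Step 5: counting.* Let $\mathcal V_Q$ be the set of vectors $\pm t_0(\gamma_j^{-1}DX_j(z))_{j\in I_Q}$, $z\in\mathcal F$. It depends on neither $g$ nor $\sigma$. By (5.3) and (5.10), its elements have Euclidean norm at most
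$$c\,mNL\cdot\frac{qn^\kappa\sqrt{m\log n}}N\le\frac{cJ_Q\sqrt{\log n}}q.$$
They depend on $z$ with a Lipschitz constant at most $n^c$, so $\mathcal V_Q$ has a 1-net of size $n^c$.

By Theorem 2.1, every point of $\mathrm{cl\,conv}\,\mathcal V_Q$ is within $\sqrt{J_Q}/10$ of an average of $\lceil cJ_Qq^{-2}\log n\rceil$ points of this net. Since $J_Q\ge m\ge c\sqrt n$, these averages form a fixed list of $e^{o(J_Q)}$ vectors.

Let $\sigma$ be approximable, and choose a cube satisfying (5.6), (5.7) and (5.11). Then $y=(y_j)$ lies in $\mathrm{cl\,conv}\,\mathcal V_Q$, so it is within $\sqrt{J_Q}/10$ of a vector $y^*$ from the list. For small $c_0$, (5.6) and (5.9) give
$$\sum_{j\text{ not exceptional}}(\sigma_j-y_j^*)^2\le J_Q/25.$$
Together with (5.7), this shows that for large $n$ the vector $(\sigma_j)_{j\in I_Q}$ differs from the sign vector of $y^*$ in at most $J_Q/4$ places. By (2.4), the probability that this happens for some cube and some vector in its list is at most
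$$\sum_Qe^{o(J_Q)}e^{-J_Q/8}.$$
There are at most $n^5$ cubes, so this tends to zero. □

Combining these estimates with Theorem 3.4, we get the following corollary.

**Corollary 5.3** *Let $Y_d$ be any one of the classes $\Gamma_d$, $R_d$, $B_1(H_d)$, $B_1(\Pi_d)$.*

*(i) The estimate $\delta_2(Y_d,\mathrm{span}_n\Pi_d)=O(n^{-\alpha})$ holds for every $d$ if $\alpha<\frac34$, and it fails for all sufficiently large $d$ if $\alpha>\frac34$.*

*(ii) If $d=d(n)\to\infty$ and $\log d=o(\log n)$, then $\delta_2(Y_d,\mathrm{span}_n\Pi_d)=n^{-3/4+o(1)}$.*

*(iii) For every fixed $d\ge5$, $\delta_\infty(R_d,\mathrm{span}_n\Pi_d)=n^{-3/4+o(1)}$.*

*(iv) For fixed $d\ge5$ and $0<\kappa\le\frac14$, and for $Y_d$ equal to $R_d$, $B_1(H_d)$ or $B_1(\Pi_d)$,*
$$\delta_2(Y_d,\mathrm{span}^{n^\kappa}_n\Pi_d)=n^{-(2+\kappa)/3+o(1)}.$$

**Proof.** The upper bounds follow from Theorem 3.4 and (2.2). The lower bounds in (i) and (ii) follow from Theorem 5.1, applied in an arbitrarily large fixed dimension and passed to higher ones. The lower bound in (iv) follows from Theorem 5.2. In (iv), the constant factor in (2.2) is absorbed by an arbitrarily small change of $\kappa$.

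For the lower bound in (iii), take $f$ from Theorem 5.2 with $\kappa=\frac14$, and let $g\in\mathrm{span}_n\Pi_d$ be arbitrary. If $\|f-g\|_\infty>n^{-3/4}$, there is nothing to prove. Otherwise $n\|g\|_\infty\le2n^{1/4}\le n^{1/4+\varepsilon}$ for large $n$, and so
$$\|f-g\|_\infty\ge\|f-g\|_2\ge cn^{-3/4-2\varepsilon}.$$
As $\varepsilon$ is arbitrarily small, (iii) follows. □

## 6 Discussion

We have shown that replacing perceptrons by their conjunctions raises the dimension-independent exponent from $\frac12$ to $\frac34$, and no further. The gain holds on the whole unit ball of the larger basis, with a constant of the order of $d^{3/4}$. It concerns the width of the last hidden layer. The correcting polytopes have many facets, and we claim no reduction of the total number of weights.

Corollary 5.3(iv) shows that, for this basis and $d\ge5$, linear combinations are strictly more powerful than convex ones. The exponent $\frac34$ is reached only when the absolute sum of the output weights grows at least like $n^{1/4-o(1)}$. The basis $\Pi_d$ does not have polynomial covering numbers, so this does not decide the second question of [10] for bases that do.

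For a fixed $d$ and unrestricted weights, we have located the $\mathcal L_2$-exponent on $B_1(\Pi_d)$ only between $\frac34$ and $\frac34+\frac1{4d}$. For $d\ge5$, Theorem 5.2 restricts any improvement on $\frac34$: on the functions constructed there, the approximants would have to exceed the supremum norm of the target by a power of $n$. The exact uniform exponent on $R_d$ for $d=2,3,4$ also remains open.

## References

[1] A. R. Barron, Neural net approximation, *Proc. 7th Yale Workshop on Adaptive and Learning Systems*, 1992, 69–72.

[2] A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, *IEEE Trans. Inform. Theory* 39 (1993), 930–945.

[3] E. M. Bronshtein, ε-entropy of convex sets and functions, *Siberian Math. J.* 17 (1976), 393–398.

[4] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* 10 (1974), 227–236.

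[5] J. H. G. Fu, Curvature measures of subanalytic sets, *Amer. J. Math.* 116 (1994), 819–880.

[6] G. Harman, Variations on the Koksma–Hlawka inequality, *Unif. Distrib. Theory* 5 (2010), 65–78.

[7] D. Haussler, Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A* 69 (1995), 217–232.

[8] L. K. Jones, A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training, *Ann. Statist.* 20 (1992), 608–613.

[9] I. Kong, J. Chen, S. Langer, J. Schmidt-Hieber, On the expressivity of deep Heaviside networks, arXiv:2505.00110.

[10] V. Kůrková, M. Sanguineti, Tightness of upper bounds on rates of neural-network approximation, 2001.

[11] Y. Li, J. W. Siegel, Entropy-based convergence rates of greedy algorithms, arXiv:2304.13332.

[12] R. P. Lippmann, An introduction to computing with neural nets, *IEEE ASSP Magazine* 4 (1987), no. 2, 4–22.

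[13] S. Ma, Y. Yang, Minimax rates for learning spectral Barron functions by deep ReLU neural networks, arXiv:2609.39020.

[14] F. P. Maiale, Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou, arXiv:2612.20642.

[15] V. Maiorov, J. Ratsaby, On the degree of approximation by manifolds of finite pseudo-dimension, *Constr. Approx.* 15 (1999), 291–300.

[16] Y. Makovoz, Random approximants and neural networks, *J. Approx. Theory* 85 (1996), 98–109.

[17] J. Nakhleh, R. D. Nowak, Deep neural variation spaces: a unifying perspective on depth and complexity, arXiv:2607.05546.

[18] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–81*, exp. V, École Polytechnique.

[19] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[20] J. W. Siegel, J. Xu, Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks, *Found. Comput. Math.* 24 (2024), 481–537.
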